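# Sampling Population Counts by Exact Inference and Lattice Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $M$ independent individuals from a distribution on $\{0,1\}^n$ and keep only the vector of counts. For a model with a small junction tree, this vector can be simulated in time polylogarithmic in $M$. We study what this takes for an arbitrary model.

Given exact inference for one individual, and an oracle that approximates shortest lattice vectors within a polynomial factor, the counts can be sampled within total variation $\varepsilon$ in time $\mathrm{poly}(n,\log M,1/\varepsilon)$. Without the lattice oracle, the time is $2^{O(\sqrt n\log n)}\mathrm{poly}(\log M,1/\varepsilon)$. Conversely, for families closed under external fields, a fast population sampler yields exact inference. If learning with errors is hard, no sampler that sees the model only through inference queries runs in time $\mathrm{poly}(n,\log M)$ on all models.

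The lattice oracle can be dropped when the model has a rapidly mixing reversible chain that changes at most two coordinates per step. This covers weighted spanning trees and determinantal processes with symmetric kernels. We also prove a limit theorem in total variation for sums of independent bounded integer vectors. It has no nondegeneracy assumption, and its bounds are polynomial in the dimension and in the logarithm of the range.

## 1 Introduction

Collective graphical models, introduced by Sheldon and Dietterich [1], describe a population by its counts and never instantiate the individuals. They rest on a factorization of the law of the counts over a junction tree [2]. In particular, a population of any size can be simulated by one pass of multinomial draws down the tree.

Many tractable models have no small junction tree. Examples are spanning trees, arborescences, determinantal processes, planar dimers and probabilistic generating circuits [3]. It is natural to ask whether tractability of one individual is already enough to simulate the counts of a huge population.

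A Gaussian approximation does not settle this. Counts can satisfy congruences that only rare individuals break. They can also carry hidden coordinates. For instance, if each individual is uniform on $\{0,1,\ell\}$ and $M<\ell$, then the single number $X_1+\dots+X_M$ encodes two counts.

**Setting.** Let $\mu$ be a distribution on $\{0,1\}^n$, and let $X,X',X_1,\dots,X_M$ be independent draws from it. The *counts* are $S=X_1+\dots+X_M$. If the coordinates of $X$ indicate the cells of the clique tables of a graphical model, then $S$ is the configuration $\mathbf n_{\mathcal C}$ of [1].

An *inference oracle* takes functions $f_1,\dots,f_n:\{0,1\}\to\mathbb Q[\mathrm i]$ and a precision $b$ in unary. It returns $\mathbb E\prod_i f_i(X(i))$ within $2^{-b}$. Section 4.1 shows that this amounts to computing the partition function under arbitrary positive external fields. Throughout, $0<\varepsilon<1/2$, and $C,c$ are positive absolute constants.

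**Theorem 1.** *Suppose we have an inference oracle for $\mu$, and an oracle that finds a nonzero vector at most $\gamma$ times as long as the shortest in lattices of dimension $O(n\log 2n)$. Then $S$ can be sampled within total variation $\varepsilon$ in time $\mathrm{poly}(n,\log M,1/\varepsilon,\gamma)$. In particular, for every $\mu$:*

*(a) $\mathrm{poly}(n,\log M,1/\varepsilon)$ inference queries suffice, and the time is also polynomial given an NP oracle;*

*(b) with the inference oracle alone, time $2^{O(\sqrt n\log n)}\mathrm{poly}(\log M,1/\varepsilon)$ suffices.*

The next theorem gives a converse for each oracle. In *learning with errors* (LWE) [4], one receives samples $(a_i,\langle a_i,s\rangle+e_i)\in\mathbb Z_p^{k+1}$, with $a_i$ uniform, $s$ secret and $|e_i|\le E$ for an integer $E\ge1$. The task is to distinguish them from uniform samples.

**Theorem 2.** *(a) For positive rational $z$, let $\mu_z(x)\propto\mu(x)\prod_i z_i^{x_i}$. Suppose the counts of every $\mu_z$ can be sampled within total variation $1/10$ in time polynomial in $n$, $\log M$ and the size of $z$. Then an inference oracle for $\mu$ can be implemented in randomized polynomial time.*

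*(b) Let $M$ be sufficiently large, $p\ge1000E\sqrt M$, and $n=(k+1)\lceil\log_2p\rceil$. Suppose an algorithm that accesses $\mu$ only through an inference oracle samples $S$ within $1/10$, for every $\mu$ on $\{0,1\}^n$, in time $t$ and with at most $cM/\log M$ queries. Then LWE with parameters $(k,p,E)$ can be solved with advantage $0.4$ in time $\mathrm{poly}(t,M,n)$.*

Assume, as is standard, that LWE is hard for every polynomial ratio $p/E$, and take $M$ to be a large power of $k$. Then an efficient black-box sampler needs almost one query per individual, although polynomially many queries in $n$ and $\log M$ carry enough information. For many models of interest this obstruction is absent.

**Theorem 3.** *Suppose $\mu$ is stationary for some reversible Markov chain that changes at most two coordinates per step and has spectral gap at least $1/\tau$. Given $\tau$ and an inference oracle, $S$ can be sampled within total variation $\varepsilon$ in time $\mathrm{poly}(n,\tau,\log M,1/\varepsilon)$.*

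One may take $\tau=n$ for every homogeneous strongly log-concave distribution [5]. By symmetric homogenization [6] and projection, the same holds for every strongly Rayleigh distribution. So populations of weighted spanning trees, and of determinantal processes with symmetric kernels, can be simulated in polynomial time, however extreme the weights.

Random forests behave differently. One forest can be sampled approximately in polynomial time [5], but counting forests is #P-hard [7]. By Theorem 2(a), so is simulating populations of weighted forests.

The last result describes the law of the counts. The individuals need not be identically distributed or binary. Write $\lfloor t\rceil=\lfloor t+1/2\rfloor$, applied coordinatewise.

**Theorem 4.** *Let $X_1,\dots,X_M$ be independent random vectors in $\{0,\dots,\ell\}^n$, and let $k\ge0$ be an integer. There are points $x_j$, sets $E_j$, an integer matrix $B$ with at most $n+k$ columns, and a Gaussian vector $Z$ independent of the $X_j$, with the following properties. Put $\tilde X_j=X_j$ if $X_j\in E_j$, and $\tilde X_j=x_j$ otherwise. Then*
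$$\mathrm{TV}\Big(\sum_jX_j,\;B\lfloor Z\rceil+\sum_j\tilde X_j\Big)\le\varepsilon,\qquad \sum_j\Pr(X_j\in E_j)\le\Big(\frac{Cn\log 2n\ell}{\varepsilon}\Big)^{C}(2n\ell)^{Cn/(k+1)}.$$

For binary individuals and $k=n$, every population is thus a rounded Gaussian in at most $2n$ dimensions plus $\mathrm{poly}(n/\varepsilon)$ exceptional individuals in expectation. For $k\ge n\log 2n\ell$, the bound is polynomial in $n$, $\log\ell$ and $1/\varepsilon$.

These theorems concern the law of the counts, not posterior inference given observations. The lower bound in Theorem 2(b) is for black-box samplers only. The polynomial exponents are large and have not been optimized.

**Related work.** Jerrum, Valiant and Vazirani [8] tied sampling one individual to approximate counting. Theorems 1 and 2 tie sampling a population to exact counting. Devroye [9] generated sums of smooth one-dimensional variables in constant expected time. Fast multinomial sampling is also a tool in recent counting algorithms [10]. Liu, Sheldon and Dietterich [11] gave the Gaussian limit of a fixed collective graphical model.

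The closest results to Theorem 4 are the structure theorems for sums of integer variables [12, 13] and for Poisson multinomial distributions [14, 15, 16]. They also split a sum into a Gaussian part and a sparse part. Their bounds are at least polynomial in the number of values a summand can take, which here is $(\ell+1)^n$.

Several ingredients are borrowed. Passing from approximate shift invariance to total variation is standard in [12–16]. Bounding shifts by entropy is familiar from random walks [17]. Lemma 3(b) is a smoothed form of central limit theorems in [14, 18]. The subset-sum pigeonhole argument is that of Eisenbrand and Shmonin [19]. Testing closeness to a lattice with short dual vectors is in the spirit of Aharonov and Regev [20].

## 2 Smoothing

This section contains three estimates. The first shows that the counts barely change in law when shifted by a typical difference of two individuals. The second uses this to add Gaussian noise at little cost. The third uses the noise to replace a sum by a Gaussian.

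Here $X_1,\dots,X_M$ are independent in $\{0,\dots,\ell\}^n$, with sum $S$. Define
$$d(v)=\mathrm{TV}(S,S+v).$$
This function is symmetric and subadditive. We write $G$ for a standard Gaussian vector independent of everything else, and often use $\mathrm{TV}(G,G+r)\le\|r\|$.

**Lemma 1.** *Let $V_j$ be the difference of two independent copies of $X_j$. For $A\subseteq\mathbb Z^n$, put $w=\sum_j\Pr(V_j\notin A)$. Then*
$$\sum_j\mathbb E\big[d(V_j)^2;\,V_j\notin A\big]\le2n\log(\ell w+1).$$

*Proof.* Draw independent copies $Y_j,Y_j'$ of $X_j$ and fair bits $\epsilon_j$. Put $V_j=Y_j-Y_j'$, and realize $X_j$ as $Y_j'+\epsilon_jV_j$. Condition on all the pairs. Let $J=\{j:V_j\notin A\}$ and $U=\sum_{j\in J}\epsilon_jV_j$.

For $j\in J$, let $t_j$ be the total variation distance between the laws of $U$ given $\epsilon_j=0$ and given $\epsilon_j=1$. Pinsker's inequality gives $I(\epsilon_j;U)\ge t_j^2/2$. The bits are independent, so
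$$\sum_{j\in J}t_j^2\le2H(U)\le2n\log(\ell|J|+1).$$

Given the other pairs, $S-X_j$ is $U-\epsilon_jV_j$ plus an independent term. Convolution and mixing do not increase total variation. Hence $d(V_j)\le\mathbb E[t_j\mid Y_j,Y_j']$ whenever $j\in J$. Square, take expectations, and apply Jensen's inequality. ∎

For identically distributed binary individuals, this gives
$$M\,\mathbb E\,d(X-X')^2\le2n\log(M+1).\tag{1}$$

**Lemma 2.** *Let $B$ have integer columns $b_1,\dots,b_D$, let $\sigma_1,\dots,\sigma_D>0$, and write $\sigma G$ for the coordinatewise product. Then $\mathrm{TV}(S,S+B\lfloor\sigma G\rceil)\le2\sum_i\sigma_id(b_i)$.*

*Proof.* Condition on $G$, and use subadditivity together with $|\lfloor t\rceil|\le2|t|$. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent in $\mathbb R^D$. Let $Z$ be the Gaussian vector with the mean and covariance of $G+\sum_j\xi_j$. Then $\mathrm{TV}(G+\sum_j\xi_j,Z)$ is at most*

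*(a) $C\sum_j\mathbb E\|\xi_j\|^3$;*

*(b) $C\beta D(1+\log m)$, if the $\xi_j$ are identically distributed and $\|\xi_j\|\le\beta\le1$.*

*Proof.* Let $\bar\xi_j=\xi_j-\mathbb E\xi_j$. Replace these vectors one at a time by centered Gaussians of the same covariance. The density $\varphi$ of $N(0,A)$ satisfies $\|\partial_v^3\varphi\|_1\le C\|A^{-1/2}v\|^3$. Also, a centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^3\le C(\mathbb E\|g\|^2)^{3/2}$. By Taylor's theorem, the $j$th replacement therefore costs at most $C\,\mathbb E\|A^{-1/2}\bar\xi_j\|^3$, whenever the other summands include an independent $N(0,A)$.

Taking $A=I$ proves (a). For (b), let $\Sigma\preceq I$ be the common covariance and take $A=I+(j-1)\Sigma$. Then $\mathbb E\|A^{-1/2}\bar\xi_j\|^3\le2\beta\operatorname{tr}(A^{-1}\Sigma)\le2\beta D/j$. ∎

We also need a counting fact. Call a sequence $b_1,\dots,b_D\in\{-\ell,\dots,\ell\}^n$ *dissociated* if no term is a $\{-1,0,1\}$-combination of earlier terms. Its subset sums are then distinct, so $2^D\le(D\ell+1)^n$. Hence
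$$D\le D_0:=\lceil Cn\log 2n\ell\rceil.\tag{2}$$

## 3 Sampling (Theorem 1)

The sampler has three parts. DRAW produces the counts from a *chart*, which identifies the exceptional individuals and gives real coordinates to the others. TESTS uses lattice reduction to build a candidate chart from a list of shifts. SAMPLE enlarges the list until the candidate leaves few individuals exceptional.

In this section $\ell=1$. Put $q=M+1$ and $\beta=\varepsilon/(D_0(1+\log M))$. It suffices to sample $S$ modulo $q$. We prove an error bound of $O(\varepsilon)$ for small rational $\varepsilon$, and then rescale $\varepsilon$.

### 3.1 Using the oracle

Call a function on $\mathbb Z^n$ *simple* if it is an explicit linear combination of polynomially many terms, each a monomial of degree at most two times a character $e^{2\pi\mathrm i\theta\cdot v}$.

If $F$ is simple, then $F(x-x')$ is a sum of polynomially many products of one-coordinate functions. This remains true after multiplying by the indicator of a prefix. So the oracle computes $\mathbb EF(X-X')$, and also $\mathbb EF(X-x^0)$ for fixed $x^0$. If $F\ge0$, we can sample bit by bit from the law of $X-X'$, or of $X-x^0$, reweighted by $F$. We call this *tilting* by $F$.

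The algorithms are described in exact arithmetic. The lattice computations are rational and exact. Elsewhere polynomially many bits suffice. We tilt only when the total mass is at least $2^{-\mathrm{poly}}$, prefixes of much smaller mass are reached with negligible probability, and the thresholds tolerate negligible perturbations.

### 3.2 Drawing the counts from a chart

Given integer columns $B=(b_1,\dots,b_D)$ and scales $\sigma_i>0$, define
$$L=\prod_i\sigma_i^{-1}\mathbb Z,\qquad\Psi(y)=B\lfloor\sigma y\rceil\bmod q\quad(y\in\mathbb R^D).$$
Then $\Psi(y+l)=\Psi(y)+\Psi(l)$ for $l\in L$. Let $L_v=\{l\in L:\Psi(l)\equiv v\}$, and let $K=L_0$.

A *chart* consists of such $B$ and $\sigma$ with $D\le D_0$, a point $x^0\in\{0,1\}^n$, and functions $\rho\ge0$ and $\xi=(\xi_1,\dots,\xi_D)$. The functions $\rho$, $\xi_i$ and $\xi_i\xi_j$ must be simple. Put $V=X-x^0$. Call $v$ *ordinary* if $\rho(v)<1$, and *exceptional* otherwise. We require three properties.

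- **(C1)** $\sum_i\sigma_id(b_i)\le\varepsilon$.
- **(C2)** $\|\xi(v)\|\le\beta$ for all $v\in\{-1,0,1\}^n$.
- **(C3)** There is a subspace $W$, every point of which is within $\varepsilon$ of $K$, such that $M\,\mathbb E[\operatorname{dist}(\xi(V),L_V+W);\,V\text{ ordinary}]\le\varepsilon$.

Let $\kappa=\mathbb E\rho(V)$. The *cost* of the chart is $M\kappa$.

**Lemma 4.** *Given a chart, DRAW in Table 1 samples $S$ within $O(\varepsilon)$. Its time is polynomial in $n$, $\log M$, $1/\varepsilon$, and the size and cost of the chart.*

*Proof.* If $\kappa>1/2$, then $M$ is less than twice the cost, and Step 1 is fast. Otherwise $V$ is ordinary with probability at least $1/2$.

View Step 2 as $M$ independent trials. Each yields a given exceptional $v$ with probability
$$\kappa\cdot\frac{\Pr(V=v)\rho(v)}{\kappa}\cdot\frac1{\rho(v)}=\Pr(V=v).$$
So the accepted proposals have exactly the law of the exceptional members of the population. The expected number of proposals is the cost, and we abort if the number exceeds the cost divided by $\varepsilon$. Given the exceptional members, the remaining $m$ differences $V_j$ are independent copies of $V$ conditioned to be ordinary.

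For Step 3, let $F$ be one of $1,\xi_i,\xi_i\xi_j$, so that $|F|\le1$. The oracle gives $\mathbb EF(V)$. The contribution of exceptional values is $\kappa$ times the mean of $F\cdot\mathbf 1\{\text{accepted}\}$ over one proposal. Polynomially many fresh proposals estimate all these contributions within $\varepsilon/(MD_0)$, with probability $1-\varepsilon$. If $\kappa$ is itself below this tolerance, all proposals can be skipped.

We thus obtain $m$ times the conditional mean and covariance of $\xi(V)$ within $O(\varepsilon)$, in Euclidean and Frobenius norm. The true covariance in Step 4 is at least $I$, so these errors change the law of $Z$ by $O(\varepsilon)$. By Lemma 3(b) and (C2), we may then replace $Z$ by $G+\sum_j\xi(V_j)$ at cost $O(\varepsilon)$.

By (C3),
$$\sum_j\xi(V_j)=\sum_jl_j+l_0+r,\qquad l_j\in L_{V_j},\quad l_0\in K,\quad\mathbb E\|r\|\le2\varepsilon,$$
where $r$ is a function of the population. The output is therefore $S+\Psi(G+r)$ modulo $q$. Conditioning on the population, we can remove $r$ at cost $2\varepsilon$. Lemma 2 and (C1) then remove $\Psi(G)$ at cost $2\varepsilon$. ∎

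### 3.3 Building tests by lattice reduction

Fix
$$N=n+\lceil6n\log q\rceil,\qquad\Delta=\lceil\gamma^2D_0^2/\beta\rceil,\qquad\Gamma=\lceil3N\gamma^2D_0^2\Delta\rceil.$$
A *list* $\mathcal L$ consists of at most $N$ pairs $(b,\sigma)$, with $b\in\{-1,0,1\}^n$ and rational $\sigma\ge\varepsilon/N$. Every unit vector must occur in it. The *length* of a character $\theta\in(q^{-1}\mathbb Z/\mathbb Z)^n$ is
$$|\theta|=\sum_{(b,\sigma)\in\mathcal L}\sigma\,\|\theta\cdot b\|_{\mathbb T},$$
where $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer.

We use two published facts. A $\gamma$-approximate shortest vector oracle solves the closest vector problem in rank $r$ within a factor $\gamma^2\sqrt r$ [21]. A lattice $\Lambda$ of rank $r$ and its dual satisfy $\lambda_1(\Lambda)\lambda_r(\Lambda^*)\le r$, where the $\lambda_i$ are the successive minima [22].

**Lemma 5.** *There is a polynomial-time procedure TESTS, using the lattice oracle, that takes a list and returns a sublist $(B,\sigma)$ of size $D\le D_0$, a family $\Theta$ of at most $P$ characters, and a trigonometric polynomial $\xi$. Here $P$ is a fixed polynomial in $n,\log M,1/\varepsilon,\gamma$. Define $s(v)\ge0$ by $s(v)^2=\sum_{\theta\in\Theta}\sin^2(\pi\theta\cdot v)$. Then:*

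*(i) $|\theta|\le\Gamma$ for all $\theta\in\Theta$;*

*(ii) $\xi$ satisfies (C2);*

*(iii) there is a subspace $W$, every point of which is within $\varepsilon$ of $K$, such that $s(v)\le1/8$ implies $\operatorname{dist}(\xi(v),L_v+W)\le s(v)^3$.*

*Proof.* **Pruning.** Scan the list by decreasing scale. For each $b$, look for a short integer vector $a$ that expresses $b$ in terms of the vectors already kept. If any integer solution exists, this is a closest vector problem in the lattice of relations. Discard $b$ if we find $\|a\|\le\gamma^2D_0$, and keep it otherwise.

Every $\{-1,0,1\}$-combination of kept vectors is discarded. So the kept sequence is dissociated, and $D\le D_0$. The kept vectors generate $\mathbb Z^n$, so $L/K\cong\mathbb Z_q^n$.

Each $y\in K^*$ therefore defines a character $\theta_y$ by
$$\langle y,l\rangle\equiv\theta_y\cdot\Psi(l)\pmod 1\qquad(l\in L).$$
Taking $l=e_i/\sigma_i$ shows that $\sigma_i\|\theta_y\cdot b_i\|_{\mathbb T}\le|y_i|$. A discarded vector is expressed through vectors whose scales are at least its own. By Cauchy–Schwarz,
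$$|\theta_y|\le N\gamma^2D_0\|y\|.\tag{3}$$

**Removing short relations.** Start with $W=0$. Project $K$ onto $W^\perp$ and call the oracle. If it returns a vector of length at most $\varepsilon/D_0$, add that vector to $W$ and repeat.

At the end, $W$ is spanned by vectors of $K$ with Gram–Schmidt lengths at most $\varepsilon/D_0$. So every point of $W$ is within $\varepsilon$ of $K$. If $W=\mathbb R^D$, return $\Theta=\emptyset$ and $\xi=0$. Otherwise the projected lattice $K'$ has rank $r\ge1$ and $\lambda_1(K')>\varepsilon/(\gamma D_0)$.

**Choosing dual vectors.** The dual of $K'$ is $K^*\cap W^\perp$. Its last successive minimum is at most $\gamma D_0^2/\varepsilon$. Build a basis $y_1,\dots,y_r$ of it greedily: project away from the vectors already chosen, call the oracle, make the result primitive, and lift it. The Gram–Schmidt vectors then satisfy $\|\tilde y_i\|\le\Delta$.

Let $J_i$ be the least $j\ge0$ with $2^j\|\tilde y_i\|\ge D_0\Delta$. For $0\le j\le J_i$, obtain $y_{i,j}$ by size-reducing $2^jy_i$ against $y_1,\dots,y_{i-1}$. Thus
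$$\|y_{i,j}-2^j\tilde y_i\|\le\tfrac12\sqrt{D_0}\,\Delta,\qquad\|y_{i,j}\|\le3D_0\Delta.\tag{4}$$
Let $\Theta$ consist of the characters $\theta_{i,j}$ of the vectors $y_{i,j}$. Property (i) follows from (3).

To bound $|\Theta|$, note that $K^*\subseteq q^{-1}\prod_i\sigma_i\mathbb Z$. Hence $\prod_i\|\tilde y_i\|\ge(\varepsilon/(Nq))^r$, and so $J_i=O(D_0\log(Nq\Delta/\varepsilon))$.

Let $Y:W^\perp\to\mathbb R^r$ have rows $y_{i,J_i}$. By (4), it is within $D_0\Delta/2$ in Frobenius norm of a map with orthogonal rows of length at least $D_0\Delta$. Therefore $\|Y^{-1}\|\le2/(D_0\Delta)\le1$. Define
$$\xi(v)=Y^{-1}\Big(\frac{\sin(2\pi\theta_{i,J_i}\cdot v)}{2\pi}\Big)_{i\le r}.$$
Then $\|\xi\|\le1/\Delta\le\beta$, which is (ii).

**Verifying the tests.** Suppose $s=s(v)\le1/8$, and take $l\in L_v$. Let $t_i\in(-1/2,1/2]$ be congruent to $\theta_{i,J_i}\cdot v$, and put $u=Y^{-1}t$. Since $\|x\|_{\mathbb T}\le|\sin\pi x|/2$, we have $\|t\|\le s/2$ and $\|u\|\le s/(D_0\Delta)$.

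By construction, $\langle y_{i,J_i},l-u\rangle$ is an integer for every $i$. By (4), for all $i$ and $j$,
$$\|\langle y_{i,j},l-u\rangle\|_{\mathbb T}\le s/2+3s<1/2.\tag{5}$$

Assume inductively that $l-u$ pairs integrally with $y_1,\dots,y_{i-1}$. The vector $2y_{i,j}-y_{i,j+1}$ is an integer combination of these. So if the pairing with $y_{i,j+1}$ is an integer, then the pairing with $y_{i,j}$ lies in $\frac12\mathbb Z$, and (5) forces it to be an integer. Descending to $j=0$ shows that the pairing with $y_i$ is an integer.

Thus $l-u$ pairs integrally with the whole dual of $K'$. This means $l-u\in K+W$, or equivalently $u\in L_v+W$. Finally,
$$\|\xi(v)-u\|\le(2\pi)^2\|t\|^3/6\le s^3.\qquad∎$$

### 3.4 Growing the list

If the tests often distinguish two random individuals, we sample a difference that they detect. By (1), this difference is likely to be a harmless shift, so it can join the list. Set
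$$R=80\,\Gamma^2PnN^3\varepsilon^{-3}\log q,\qquad\eta=\min(1/8,\;\varepsilon^2/R).$$

> **SAMPLE**
> 1. Let $\mathcal L=\{(e_i,\varepsilon/N):i\le n\}$.
> 2. Call TESTS($\mathcal L$) to obtain $B,\sigma,\Theta,\xi,s$.
> 3. If $M\,\mathbb Es(X-X')^2>R$:
>    - (a) draw $b$ from the law of $X-X'$ tilted by $s^2$;
>    - (b) let $t=\max_{\theta\in\Theta}\|\theta\cdot b\|_{\mathbb T}$;
>    - (c) append $(b,2\Gamma/t)$ to $\mathcal L$ and return to Step 2.
> 4. Draw $x^0\sim\mu$, set $\rho=(s/\eta)^2$, and call DRAW. Abort if the cost exceeds $R/(\varepsilon\eta^2)$.
>
> **DRAW**
> 1. If $\kappa>1/2$, sample all $M$ individuals and return their sum.
> 2. Draw $\mathrm{Binomial}(M,\kappa)$ proposals from the law of $V$ tilted by $\rho$. Reject ordinary proposals. Accept an exceptional $v$ with probability $1/\rho(v)$. Let $m$ be $M$ minus the number accepted.
> 3. Estimate the mean $\nu$ and covariance $\Sigma$ of $\xi(V)$ given that $V$ is ordinary.
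> 4. Draw $Z\sim N(m\nu,I+m\Sigma)$. Return $Mx^0+\sum_{\text{accepted}}v+\Psi(Z)$, reduced modulo $q$ into $\{0,\dots,M\}^n$.

Table 1: The population sampler.

*Proof of correctness (Theorem 1).* We first bound the number of rounds. Let
$$\Phi=\sum_\theta e^{-|\theta|/\Gamma},$$
where the sum is over all $q^n$ characters. Then $1\le\Phi\le q^n$.

In Step 3, let $\theta_0$ attain the maximum $t$. Let $H$ be the set of characters with $\|\theta\cdot b\|_{\mathbb T}\ge t/2$. Translation by $\theta_0$ maps the complement of $H$ injectively into $H$. It reduces each weight by a factor of at most $e$, because $|\theta_0|\le\Gamma$. So $H$ carries at least a fraction $1/(1+e)$ of $\Phi$.

Appending $(b,2\Gamma/t)$ multiplies each weight in $H$ by at most $1/e$, and increases no weight. Hence $\Phi$ is multiplied by at most $5/6$. There are at most $6n\log q$ rounds, and the list never exceeds $N$ members. Since $1/q\le t\le1/2$, all scales are admissible and have polynomial size.

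Next we check (C1). The initial pairs satisfy $\sigma d(b)\le\varepsilon/N$. For a vector drawn in Step 3, (1) gives
$$\mathbb E\frac{d(b)^2}{s(b)^2}\le\frac{\mathbb E\,d(X-X')^2}{\mathbb E\,s(X-X')^2}\le\frac{2n\log q}{R}.$$
Also $s(b)^2\le\pi^2Pt^2$. By Markov's inequality, with probability at least $1-\varepsilon/N$,
$$\Big(\frac{2\Gamma}{t}\Big)^2d(b)^2\le4\pi^2\Gamma^2P\cdot\frac{2nN\log q}{\varepsilon R}\le\frac{\varepsilon^2}{N^2}.$$
So (C1) holds with probability at least $1-\varepsilon$.

In Step 4, we have $M\,\mathbb Es(V)^2\le R/\varepsilon$ with probability at least $1-\varepsilon$ over $x^0$. The cost is then at most $R/(\varepsilon\eta^2)$. Property (C2) is Lemma 5(ii). Property (C3) follows from Lemma 5(iii), because
$$M\,\mathbb E[s(V)^3;\,s(V)<\eta]\le\eta R/\varepsilon\le\varepsilon.$$
Lemma 4 now proves the main assertion.

For (a), take $\gamma=1$. Shortest vectors can be found with an NP oracle, and finding them uses no inference queries. For (b), block reduction with block size $h$ achieves $\gamma=h^{O(D_0/h)}$ in time $2^{O(h)}$ times a polynomial [23, 24]. Take $h$ of order $\sqrt{D_0\log D_0}=O(\sqrt n\log n)$. ∎

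## 4 Lower bounds (Theorem 2)

### 4.1 Recovering exact inference

*Proof of Theorem 2(a).* With $M=2^{O(b)}$, the median of repeated samples of $S(i)/M$ gives the $i$th marginal of $\mu_z$ within $2^{-b}$, with high probability. Let $z^{(i)}=(z_1,\dots,z_i,1,\dots,1)$. Then
$$\mathbb E_\mu\prod_iz_i^{X(i)}=\prod_i\Big(1+(z_i-1)\Pr\nolimits_{\mu_{z^{(i-1)}}}(X(i)=1)\Big).$$
So we can compute the expectation of any product of positive one-coordinate functions to polynomially many bits.

For complex $f_i$, consider
$$F(s,t)=\mathbb E\prod_i\big(1+s\operatorname{Re}f_i(X(i))+t\operatorname{Im}f_i(X(i))\big).$$
This polynomial has degree at most $n$, and all its factors are positive for small real $s,t$. Interpolation on a small grid recovers it, losing polynomially many bits. Its homogeneous part of degree $n$, evaluated at $(1,\mathrm i)$, is $\mathbb E\prod_if_i(X(i))$. ∎

### 4.2 Solving learning with errors

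We encrypt a random message in a hidden coordinate of the individuals. A correct sampler must learn the mean of that coordinate, and the queries it uses to do so reveal the message.

*Proof of Theorem 2(b).* Let $N=\lfloor10^{-8}M/\log M\rfloor$ and $\lambda=1/(4\sqrt{\log M})$. Choose $c$ so that the sampler makes at most $N/16$ queries. Given $N$ samples in $\mathbb Z_p^{k+1}$, the distinguisher does the following.

1. Choose $m\in\{-1,1\}^N$ uniformly. Add $4Em_i$ to the last entry of sample $i$, modulo $p$. Let $x_i\in\{0,1\}^n$ be the binary expansion of the result.
2. Choose $u\sim N(0,I_N)$. Let $\mu$ give mass $(1+\lambda u_i)/(2N)$ to $x_i$, and the remaining mass to $0$.
3. Run the sampler, cutting it off at its time and query bounds. Answer each query by randomly rounding its exact value to the requested precision.
4. Let $W\subseteq\mathbb R^N$ be spanned by the real and imaginary parts of the vectors $(F(x_i)-F(0))_{i\le N}$, over all queried products $F$. Report "LWE" if the projection of $m$ onto $W$ has squared length at least $N/2$.

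With probability at least $0.99$, all $|\lambda u_i|\le1$, and $\mu$ is a distribution. Otherwise the answers are still defined by linearity. Because the rounding is randomized, polynomially many bits of $u$ simulate this experiment with negligible error. The time is $\mathrm{poly}(t,M,n)$.

Suppose the samples are uniform. Then $W$ is independent of $m$, and $\dim W\le N/8$. The squared projection has expectation at most $N/8$. So we report "LWE" with probability at most $1/4$.

Suppose instead that they are LWE samples. The last entry minus $\langle a_i,s\rangle$ is linear in the bits. So there is $\theta\in\mathbb R^n$ with
$$\theta\cdot x_i\equiv\delta_i:=(e_i+4Em_i)/p\pmod 1,\qquad|\delta_i|\le\bar\delta:=5E/p.$$
For the true counts, $\theta\cdot S$ is congruent to a sum of $M$ independent terms. This sum has variance at most $M\bar\delta^2$ and mean
$$h(u)=\frac M{2N}\sum_i(1+\lambda u_i)\delta_i.$$
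Put $r=10\sqrt M\,\bar\delta\le1/20$. By Chebyshev's inequality and the correctness of the sampler, its output $\hat S$ satisfies
$$\|\theta\cdot\hat S-h(u)\|_{\mathbb T}\le r\tag{6}$$
with probability at least $0.99\cdot0.89>0.88$.

Now condition on the samples, on $m$, on all coins other than $u$, and on the exact values of all queries. This fixes $\hat S$ and $W$. Each query measures $u$ linearly, in directions determined by earlier answers. By induction over the queries, the component of $u$ in $W^\perp$ is still standard Gaussian.

Writing $\perp$ for projection onto $W^\perp$, the variable $h(u)$ is therefore Gaussian with standard deviation $\varsigma=M\lambda\|\delta^\perp\|/(2N)$. Its density modulo one is at most $1+1/(\sqrt{2\pi}\,\varsigma)$. If $\|\delta^\perp\|\ge\bar\delta\sqrt N/4$, the conditional probability of (6) is at most
$$2r+\frac r\varsigma\le0.1+320\sqrt{\frac{N\log M}M}\le0.2.$$

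Hence $\|\delta^\perp\|<\bar\delta\sqrt N/4$ with probability at least $0.68$. On that event,
$$\|m^\perp\|\le\frac{p\|\delta^\perp\|+\|e\|}{4E}\le\frac9{16}\sqrt N,$$
so we report "LWE". The advantage is at least $0.68-0.25>0.4$. ∎

## 5 Two-site moves (Theorem 3)

We build a chart directly, using the notation of Section 3. A *move* is a nonzero vector in $\{-1,0,1\}^n$ with at most two nonzero entries. There are $2n^2$ moves. The *overlap* of a move is
$$\omega(v)=\sum_x\min\{\mu(x),\mu(x+v)\}.$$
The proof uses two lemmas. The first is the classical Mineka coupling bound.

**Lemma 6.** $d(v)\le(M\omega(v))^{-1/2}$.

*Proof.* The distribution $\mu$ dominates $\sum_x\min\{\mu(x),\mu(x+v)\}(\delta_x+\delta_{x+v})/2$, which has mass $\omega(v)$. So $J\sim\mathrm{Binomial}(M,\omega(v))$ individuals each contain an independent fair bit multiplied by $v$. Shifting $\mathrm{Binomial}(J,1/2)$ by one changes it by at most $(J+1)^{-1/2}$ in total variation. Finally, $\mathbb E(J+1)^{-1}\le1/(M\omega(v))$. ∎

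**Lemma 7.** *Let $\Lambda$ be the lattice generated by a set of moves. In polynomial time we can find a basis $B$ of $\Lambda$ among these moves, a linear map $a$, and a simple function $\chi$, such that for $v\in\{-1,0,1\}^n$:*

*(i) $\|a(v)\|\le3n^2$;*

*(ii) if $v\in\Lambda$, then $\chi(v)=0$, and $a(v)$ is the integer vector with $Ba(v)=v$;*

*(iii) if $v\notin\Lambda$, then $1\le\chi(v)\le n^2$.*

*Proof.* View the moves with two nonzero entries as edges on $\{1,\dots,n\}$. In each component $Q$, choose a spanning tree. Choose signs so that $h_Q(v)=\sum_{i\in Q}\pm v_i$ vanishes on the tree moves. Removing leaves shows that the tree moves form a basis of the integer vectors supported on $Q$ with $h_Q=0$. The coefficients are signed sums over subtrees.

On the other moves supported in $Q$, the values of $h_Q$ lie in $\{0,\pm1,\pm2\}$. Let $g_Q$ be their greatest common divisor. If $g_Q>0$, add to the basis one move with $|h_Q|=g_Q$. Then
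$$\Lambda=\{v\in\mathbb Z^n:h_Q(v)\in g_Q\mathbb Z\text{ for all }Q\}.$$

The coefficient of the added move is $\pm h_Q(v)/g_Q$, which is at most $n$ in absolute value. After subtracting that multiple, each tree coefficient is at most $3n$ in absolute value. These formulas define $a$. Finally, take
$$\chi(v)=\sum_{g_Q=0}h_Q(v)^2+\sum_{g_Q=2}\sin^2(\pi h_Q(v)/2).\qquad∎$$

*Proof of Theorem 3.* Put $\sigma=\lceil3n^2/\beta\rceil$ and $T=(n\sigma/\varepsilon)^2$. We maintain a set of moves with $M\omega\ge T$, initially empty. Let $\Lambda$ and $\chi$ be as in Lemma 7, and compute $\alpha=\mathbb E\chi(X-X')$. Stop if $M\alpha\le4n^4\tau T$.

Otherwise, apply the Poincaré inequality of the chain to the indicator of each coset of $\Lambda$, and sum. The variances sum to $\Pr(X-X'\notin\Lambda)$. By reversibility, the stationary flow from $x$ to $y$ is at most $\min\{\mu(x),\mu(y)\}$. Hence
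$$\alpha/n^2\le\Pr(X-X'\notin\Lambda)\le\tau\sum_{\text{moves }v\notin\Lambda}\omega(v).$$
Some move $v\notin\Lambda$ therefore has $\omega(v)/\alpha\ge1/(2n^4\tau)$.

To find a move of comparable overlap, let $w(x)=\mathbb E\chi(x-X')$. If $x-y\notin\Lambda$, then $x-X'$ and $y-X'$ cannot both lie in $\Lambda$. So $w(x)+w(y)\ge1$. For a move $v\notin\Lambda$,
$$\frac{\omega(v)}\alpha=\sum_x\frac{\mu(x)w(x)}\alpha\sum_{\substack{y=x\pm v\\ \mu(y)>0}}\frac{\min\{1,\mu(y)/\mu(x)\}}{w(x)+w(y)}.$$
This is the mean of a computable quantity in $[0,2]$, under a law that we can sample by tilting. Estimate all these means within $1/(8n^4\tau)$, with failure probability $\varepsilon/(2n^2)$. The move with the largest estimate has $M\omega\ge M\alpha/(4n^4\tau)>T$. Add it to the set and repeat.

There are at most $2n^2$ rounds. At the end, draw $x^0\sim\mu$ and form the chart with basis $B$, all scales equal to $\sigma$, $\rho=\chi$, $\xi=a/\sigma$ and $W=0$. Lemma 6 gives (C1). Lemma 7 gives (C2), and gives (C3) with distance zero. With probability at least $1-\varepsilon$ the cost is at most $4n^4\tau T/\varepsilon$, and we abort otherwise. Lemma 4 completes the proof. ∎

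## 6 Limit theorem (Theorem 4)

The proof has four steps. We choose harmless shifts greedily, express most individuals through them, apply Section 2, and then remove redundant coordinates.

*Proof of Theorem 4.* With $D_0$ as in (2), put
$$\lambda=\sqrt{D_0}\,\big(\sqrt{D_0}\,\ell\big)^{n/(k+1)},\qquad T=(C\lambda D_0/\varepsilon)^{50}.$$

**Choosing the shifts.** Let $A_i$ be the set of $\{-1,0,1\}$-combinations of $b_1,\dots,b_i$, with $A_0=\{0\}$. With $V_j$ as in Lemma 1, let $w_i=\sum_j\Pr(V_j\notin A_{i-1})$. While $w_i\ge T$, Lemma 1 provides $b_i\in\{-\ell,\dots,\ell\}^n\setminus A_{i-1}$ with
$$d(b_i)^2\le2n\log(\ell w_i+1)/w_i.$$
The sequence is dissociated, so it stops after $D\le D_0$ terms. Let $B$ have these columns, and set $\sigma_i=w_i^{2/5}$. Then
$$\sum_i\sigma_id(b_i)\le CD_0^{3/2}T^{-1/20}.\tag{7}$$

**Lifting the individuals.** Increase $w_{D+1}$ to $T$. Choose $x_j\in\{0,\dots,\ell\}^n$ to minimize $\sum_{i\le D+1}\Pr(X_j-x_j\notin A_{i-1})/w_i$. Comparing with an independent copy of $X_j$ shows that
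$$\sum_j\Pr(X_j-x_j\notin A_{i-1})\le(D+1)w_i\qquad(i\le D+1).\tag{8}$$

Let $p_j=\Pr(X_j-x_j\notin A_D)$, so that $\sum_jp_j\le(D+1)T$. If $p_j>T^{-2}$, let $E_j$ be the whole range of $X_j$. Otherwise let $E_j=\{x:x-x_j\notin A_D\}$. Then $\sum_j\Pr(X_j\in E_j)\le2(D+1)T^3$, which is the claimed bound.

For $v\in A_D$, write $v=Ba(v)$ with $a(v)\in\{-1,0,1\}^D$, using the shortest possible initial segment of the $b_i$. Thus $a_i(v)\ne0$ implies $v\notin A_{i-1}$. Put $\xi_j=(a_i(X_j-x_j)/\sigma_i)_i$ if $X_j\notin E_j$, and $\xi_j=0$ otherwise. Then
$$S+B\lfloor\sigma G\rceil=\sum_j\tilde X_j+B\Big\lfloor\sigma\Big(G+\sum_j\xi_j\Big)\Big\rceil.\tag{9}$$
By Lemma 2 and (7), the left side is within $O(\varepsilon)$ of $S$.

**Passing to a Gaussian.** Individuals with $p_j>T^{-2}$ have $\xi_j=0$ and are omitted from the sums in this step. For the others, realize $\xi_j=\xi_j^*\mathbf 1\{X_j\notin E_j\}$. Here $\xi_j^*$ has the law of $\xi_j$ given $X_j\notin E_j$, and is independent of $\tilde X_j$ and of the indicator.

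Let $q_{ji}$ be the probability that the $i$th coordinate of $\xi_j^*$ is nonzero. By (8), $\sum_jq_{ji}\le2(D+1)w_i$. Therefore
$$\sum_jp_jq_{ji}\le2(D+1)\min\{T,\,w_i/T^2\}\le2(D+1)T^{-1/5}\sigma_i.$$
It follows that $\mathbb E\|\sum_j(\xi_j-\xi_j^*)\|\le4D^2T^{-1/5}$. So we may replace $\xi_j$ by $\xi_j^*$ in (9) at cost $O(\varepsilon)$. Moreover,
$$\sum_j\mathbb E\|\xi_j^*\|^3\le\sqrt D\sum_{i,j}q_{ji}\sigma_i^{-3}\le4D^{5/2}T^{-1/5}.$$
By Lemma 3(a), $S$ is within $O(\varepsilon)$ of $\sum_j\tilde X_j+B\lfloor Z\rceil$. Here $Z$ is an independent Gaussian in $\mathbb R^D$ with covariance at least $T^{4/5}I$.

**Reducing the dimension.** Let $K=\{a\in\mathbb Z^D:Ba=0\}$. Its determinant equals that of the lattice of integer points in the row space of $B$, so $\det K\le(\sqrt D\,\ell)^n$.

Remove short relations as in Lemma 5, using exact shortest vectors and threshold $\lambda$. This gives a primitive sublattice $K_0$ with a basis whose Gram–Schmidt lengths are at most $\lambda$. The projected lattice has some rank $r$. If $r>0$, its minimum exceeds $\lambda$, and its determinant is $\det K/\det K_0\le\det K$. Minkowski's theorem gives $\lambda<\sqrt r\,(\sqrt D\,\ell)^{n/r}$. Hence $r\le k$.

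Every orthogonal projection of $\mathbb Z^D$ is generated by vectors of length at most one. So we can extend the basis of $K_0$ greedily to a basis of $\mathbb Z^D$ with Gram–Schmidt lengths at most $\lambda$. Size-reduce it, and let $U$ be the resulting unimodular matrix. Its columns have length at most $\sqrt D\lambda$. The matrix $BU$ has at most $\operatorname{rank}B+r\le n+k$ nonzero columns.

It remains to compare $\lfloor Z\rceil$ with $U\lfloor U^{-1}Z\rceil$. Let $f$ be the density of $Z$. Let $Y_1$ be uniform on $[-1/2,1/2)^D$, and let $Y_2$ be independent and uniform on its image under $U$. The two mass functions at $a\in\mathbb Z^D$ are $\mathbb Ef(a+Y_1)$ and $\mathbb Ef(a+Y_2)$.

Both regions tile $\mathbb R^D$ under $\mathbb Z^D$, and $\|f-f(\cdot+y)\|_1\le T^{-2/5}\|y\|$. So each mass function is within $D^{3/2}\lambda T^{-2/5}\le\varepsilon$, in $\ell^1$, of $a\mapsto\mathbb Ef(a+Y_1+Y_2)$. Replace $B$ by $BU$ and $Z$ by $U^{-1}Z$, and delete the zero columns and their coordinates. Rescaling $\varepsilon$ proves the result. ∎
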